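# The Exact Price of Tail Safety for Every Reward Law in Heavy-Tailed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A worst-case expected-regret budget limits how unlikely a bandit policy can make a large regret. Under a centered $(1+\varepsilon)$-th moment bound, this trade-off was known in the worst case, for a fixed number of arms, and up to constants in the exponent. We determine the exponent to leading order, both in the worst case and for each reward law of the best arm. It is the product of a per-arm budget and a rate function of that law. At linear thresholds, one policy attains the optimal exponent for all laws simultaneously, and with two arms it is optimal on every individual instance. The worst-case result also covers sublinear thresholds well above the budget. The number of arms may grow, and the budget may be any fixed factor above the exact minimax regret. The policy lowers an arm's index only when that arm's data pass an empirical moment check.

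## 1 Introduction

A policy that performs well on average may, on a rare run, abandon the best arm and lose in almost every round. Heavy tails make this harder to prevent, because much of an arm's mean can come from rewards that have not yet appeared.

Anonymous (2026) quantified the cost of prevention. Let $R^\star$ be the minimax regret scale. For a fixed number $K$ of arms, they showed that an expected-regret budget $B\gtrsim R^\star$ permits a worst-case probability

$$\exp\{-\Theta((B/R^\star)(z/R^\star)^{1/\varepsilon})\}$$

of pseudo-regret above $z$, for $CB\le z\le cT$. This determines the probability only up to a constant power. It also describes only the least favorable rewards, although most laws allow better protection. We therefore ask:

*What is the exact tail exponent that a budget buys for a given reward law, and can one policy attain it without knowing the law?*

The answer is $b^\star\Lambda_P(z/T)$, where $b^\star$ is the budget available per arm and $\Lambda_P$ depends on the law $P$ of the best arm. There are three contributions.

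**Optimality for every law.** We prove nonasymptotic upper and lower bounds for each $P$ (Section 5). At linear thresholds they match for all $P$ at once. For two arms they match on each instance.

**The exact worst-case frontier.** Minimizing over $P$ replaces the unspecified constants above by $1\pm\eta$, for any $\eta>0$. The threshold range extends to $(1-\eta)T$. The earlier prefactor $K$ in the tail bound and the $\log^\varepsilon K$ term in the expected regret both disappear.

**A moment-checked policy.** The index uses two clipped averages and never computes $\Lambda_P$ (Section 6). Section 7 evaluates the resulting rates.

## 2 Related Work

**Expectation and tails.** The closest work is Anonymous (2026), whose model we keep. Simchi-Levi et al. (2022; 2025) and Lee & Oh (2026) obtain order-optimal trade-offs for light tails. We take from them the bonus proportional to $1/n$. Our final change of measure follows Anonymous (2026) and Lattimore & Szepesvári (2020, Chapter 17).

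**Exponents on fixed instances.** Fan & Glynn (2025) and Panda & Agrawal (2026) study the polynomial regret tails of policies with logarithmic regret. Their exponents also involve infima of ratios with a divergence in the numerator. Gupta et al. (2026) find an exact exponent for two Gaussian arms under an instance-wise exploration budget. Our budget is a worst-case one, and our laws are arbitrary members of the moment class.

**Finite moments.** Bubeck et al. (2013) and Wei & Srivastava (2020) identify the minimax scale, and Genalti & Metelli (2026) study unknown moment parameters. Van Parys & Zwart (2026) find exact worst-case exponents for mean estimation. Our moment check is in the spirit of Hoeffding's (1965) universal test, and its analysis adapts an inequality of Csiszár (1984). Monitoring a policy and switching to a fallback is an idea used by Bubeck & Slivkins (2012).

## 3 Problem Formulation

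There are $K\ge2$ arms and a known horizon $T\ge K$. Fix known $\varepsilon\in(0,1]$ and $v\ge1$, and put

$$p=1+\varepsilon,\qquad q=p/\varepsilon\ge2,\qquad \sigma=v^{1/p},\qquad R^\star=\sigma K^{1/q}T^{1/p}.$$

For a law $P$ with mean $\mu_P$, write $\|P\|=(\mathbb E_P|Y-\mu_P|^p)^{1/p}$. Let $\mathcal H_1$ contain the laws with $\mu_P\in[0,1]$ and $\|P\|\le\sigma$, and let $\mathcal H_k=\mathcal H_1^k$. The set $\mathcal H_K[P]$ contains the instances in $\mathcal H_K$ that have an optimal arm of law $P$.

Arm $i$ has mean $\mu_i$ and gap $\Delta_i=\mu^\star-\mu_i$, where $\mu^\star=\max_i\mu_i$. It is pulled $N_i(t)$ times in the first $t$ rounds. The pseudo-regret is $\mathsf{Reg}_T=\sum_i\Delta_iN_i(T)$. A possibly randomized policy *has budget $B$* if $\mathbb E_\nu\mathsf{Reg}_T\le B$ for all $\nu\in\mathcal H_K$.

Let $\mathcal R_k$ be the exact minimax expected regret on $\mathcal H_k$ at horizon $T$. It is nondecreasing in $k$, with $\mathcal R_1=0$ and

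$$c_\varepsilon\min\{T,\sigma k^{1/q}T^{1/p}\}\le\mathcal R_k\le C_\varepsilon\sigma k^{1/q}T^{1/p}\qquad(k\ge2).\tag{1}$$

These orders are known. Appendix B.3 verifies them for this class.

## 4 The Per-Arm Budget and the Rate Function

Suppose $k$ arms are nearly tied for best. They can consume $\mathcal R_k$ of the budget, leaving the remainder for the other arms. This suggests the per-arm budget

$$b^\star=\min_{1\le k<K}\frac{B-\mathcal R_k}{K-k}.$$

An arm that appears to trail the leader by $g$ can then receive about $b^\star/g$ pulls. Over these pulls, law $P$ imitates law $Q$ with probability roughly $\exp\{-b^\star\mathrm{KL}(Q\|P)/g\}$. For $\Delta>0$, define

$$\Lambda_P(\Delta)=\inf\left\{\frac{\mathrm{KL}(Q\|P)}{\mu_P-\Delta-\mu_Q}:\ \|Q\|\le\sigma,\ 0\le\mu_Q<\mu_P-\Delta\right\},$$

with $\inf\emptyset=\infty$. The finite-horizon upper bound uses the relaxation

$$\Lambda^\eta_P(\Delta)=\inf\left\{\frac{\mathrm{KL}(Q\|P)}{\mu_P-(1-\eta)\Delta-\mu_Q}:\ \|Q\|\le(1+\eta)\sigma,\ -\eta\le\mu_Q<\mu_P-(1-\eta)\Delta\right\}.$$

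It increases to $\Lambda_P(\Delta)$ as $\eta\downarrow0$ (Lemma 2).

Finally, let $d(t)=\inf\{\mathrm{KL}(Q\|P):\mu_P-\mu_Q=t,\ \|P\|,\|Q\|\le1\}$. By translation and scaling, the worst-case rate is

$$\Lambda(\Delta):=\inf_{P\in\mathcal H_1}\Lambda_P(\Delta)=\inf_{0<g\le1-\Delta}\frac{d((\Delta+g)/\sigma)}{g}.$$

## 5 The Exact Budget–Tail Frontier

Fix $\eta\in(0,1/2]$. In each statement, $M$ is a sufficiently large constant and $c$ is a positive constant. **Both depend only on $(\varepsilon,\eta)$.** We assume

$$\mathcal R_K\le(1-\eta)B,\qquad MB\le T.\tag{2}$$

No policy has a budget below $\mathcal R_K$, so the first condition asks only for a little slack.

**Theorem 1** (One policy for all laws and thresholds). *Under (2), the policy of Section 6 has budget $B$. For every $P\in\mathcal H_1$, $\nu\in\mathcal H_K[P]$ and $z\ge MB$, it satisfies*

$$\mathbb P_\nu(\mathsf{Reg}_T>z)\le\exp\{-(1-\eta)b^\star\Lambda_P^\eta(\Delta)\}+\exp\left\{-cT\left(\frac z{\sigma T}\right)^q\right\}$$

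*with $\Delta=z/T$. If the smallest positive gap of $\nu$ exceeds $z/T$, one may take $\Delta$ to be that gap.*

**Theorem 2** (Converse for each law). *Assume (2) and $B\ge M\sigma^qK\log K$. Let $P\in\mathcal H_1$ and $\Delta>0$ satisfy*

$$\eta\le\mu_P-\Delta\le1-\eta,\qquad MB\Lambda_P(\Delta)\le T(\Delta/\sigma)^q.$$

*For every policy with budget $B$, some $\nu\in\mathcal H_K[P]$ has*

$$\mathbb P_\nu(\mathsf{Reg}_T>(1-\eta)T\Delta)\ge\exp\{-(1+\eta)b^\star\Lambda_P(\Delta)\}.$$

*If $K=2$, this holds for every $\nu\in\mathcal H_2[P]$ with gap $\Delta$.*

The proofs are in Appendices B and C. Appendix D derives the following matched forms.

**Corollary 1** (Exact worst-case frontier). *Under (2), one policy with budget $B$ satisfies*

$$\sup_{\nu\in\mathcal H_K}\mathbb P_\nu(\mathsf{Reg}_T>z)\le\exp\{-(1-\eta)b^\star\Lambda(z/T)\}\qquad\text{for all }z\in[MB,(1-\eta)T].$$

*If also $B\ge M\sigma^qK\log K$, then for every policy with budget $B$ and every such $z$, the supremum is at least $\exp\{-(1+\eta)b^\star\Lambda(z/T)\}$.*

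**Corollary 2** (Exact exponent for every law). *Fix $v$ and $\varepsilon$. Let $T\to\infty$ with $K\log^pK=o(T)$, $B=o(T)$ and $\limsup\mathcal R_K/B<1$. One sequence of policies with budget $B$ has both of the following properties.*

*(i) For every $P\in\mathcal H_1$ and $\gamma\in(0,1)$,*

$$-\frac1{b^\star}\log\sup_{\nu\in\mathcal H_K[P]}\mathbb P_\nu(\mathsf{Reg}_T>\gamma T)\longrightarrow\Lambda_P(\gamma).$$

*(ii) If $K=2$, then for every $\nu\in\mathcal H_2[P]$ with gap $\Delta>\gamma>0$,*

$$-\frac1B\log\mathbb P_\nu(\mathsf{Reg}_T>\gamma T)\longrightarrow\Lambda_P(\Delta).$$

*For any sequence of policies with budget $B$, the upper limit of each left side is at most the corresponding right side.*

## 6 Moment-Checked Indexing

**The index.** Let $\theta>0$ be small and $b\ge1$. Use the grid

$$\Gamma=\{(m,a):\ a=(1+\theta)^{-j}\text{ for an integer }j\ge0,\ m\in\theta a\mathbb Z\cap[0,1]\}.$$

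Put $H_a=(v/(\theta a))^{1/\varepsilon}$, and let $\psi_{m,a}(y)$ be $y-m$ clipped to $[-H_a,H_a]$. The laws that pass check $(m,a)$ form the set

$$\mathcal C_{m,a}=\{Q:\ |\mathbb E_Q\psi_{m,a}|\le4\theta a,\ \ \mathbb E_Q|\psi_{m,a}|^p\le(1+4\theta)v\}.$$

Let $\widehat\nu_{i,n}$ be the empirical law of the first $n$ rewards of arm $i$. Its index is

$$I_i(n)=\min\{m+a:\ (m,a)\in\Gamma,\ na\ge b,\ \widehat\nu_{i,n}\in\mathcal C_{m,a}\},$$

with value $3$ if no pair qualifies.

On typical data this is close to the mean plus $b/n$. For the index to be too low, the data must imitate an approximately admissible law with a lower mean. This is the event that $\Lambda_P$ measures, whatever $P$ is.

**Algorithm 1** (Moment-Checked Indexing). Choose $\theta$ small, then $L_1$ large, then $L_2$ large, all depending only on $(\varepsilon,\eta)$. Set $b=(1-\eta/2)b^\star$. Draw $U$ uniformly from $\{1,\dots,\lceil1/\theta\rceil\}$ and put

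$$h=L_1(4/\theta)^UB/T,\qquad T_1=\lceil4Kb/h\rceil.$$

1. **Shortlist.** For $T_1$ rounds, pull an arm of largest index. Let $\ell$ be the smallest index played, and let $S=\{i:N_i(T_1)\ge b/(2h)\}$.
2. **Delegate and monitor.** On $S$, start a fresh horizon-$T$ policy with worst-case expected regret at most $\mathcal R_{|S|}+1$. Keep updating the indices. In round $t$, record the shortfall $s_t=(\ell-I)_+$, where $I$ is the pulled arm's index before the pull. Leave this stage once $\sum s_t>L_2B$.
3. **Fall back.** In any remaining rounds, pull an arm of largest index.

A clearly inferior arm costs about $b$ in Stage 1, while a near-optimal arm is paid for in Stage 2. The random scale $h$ ensures that few arms incur both costs.

## 7 Consequences of the Frontier

**Proposition 1** (Explicit rates).

*(i) Suppose $\lambda>0$ makes $dP_\lambda=e^{-\lambda(y-\mu_P+\Delta)}dP$ a probability law in $\mathcal H_1$. Then $\Lambda_P(\Delta)=\lambda$. In particular, $\Lambda_P(\Delta)=2\Delta/\varsigma^2$ for $P=N(\mu,\varsigma^2)\in\mathcal H_1$ and $\Delta\le\mu/2$.*

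*(ii) As $\Delta\downarrow0$, we have $\Lambda(\Delta)\sim\kappa_\varepsilon p^q\varepsilon^{-1}(\Delta/v)^{1/\varepsilon}$, where*

$$\frac1{\kappa_\varepsilon}=\inf_{0\le\lambda\le1}\Phi(\lambda),\qquad \Phi(\lambda)=\sup_{r>0,\,r\ne1}\frac{|r-1|^q}{(1-\lambda+\lambda r)^{q-1}(r-1-\log r)}.$$

*(iii) If $\varepsilon=1$, then $d(t)=2s\operatorname{artanh}s$ with $s=t/\sqrt{t^2+4}$, and $\kappa_1=1/2$.*

The number $\lambda$ in (i) is the classical Cramér–Lundberg coefficient. Part (iii) is the bound of Nishiyama & Sason (2020). For $R^\star\ll B\ll z\ll T$, the worst-case exponent in Corollary 1 becomes

$$(1+o(1))\,\frac{\kappa_\varepsilon p^q}{\varepsilon}\,\frac B{K-1}\left(\frac z{vT}\right)^{1/\varepsilon}.$$

This uses the next result, which also shows that the exponent is not proportional to the budget when there are many arms.

**Proposition 2** (Dependence on the budget). *Suppose $R^\star\le T$ and $B=\rho R^\star\ge\mathcal R_K$. Then*

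$$1-C_\varepsilon\rho^{-p}\le(K-1)b^\star/B\le1.$$

*If $K\ge C_\varepsilon\rho^p$, this ratio is at most $1-c_\varepsilon\rho^{-p}$.*

## 8 Conclusion and Limitations

One policy converts a worst-case budget into the best possible linear-regret exponent for every law of the optimal arm. The same construction gives the exact worst-case frontier.

The horizon and moment parameters are known. We do not determine the exact constant at thresholds comparable to $B$, and the converse excludes $K$ within a polylogarithmic factor of $T$. For $K\ge3$, optimality is worst-case over the other arms. The values $\mathcal R_k$ and the Stage 2 policies are not computed. The upper-bound proof also works with nondecreasing upper bounds on $\mathcal R_k$ and policies that attain them.

## A Properties of the Rate Functions

**Lemma 1** (The divergence $d$). *The function $d$ is finite, nondecreasing and continuous on $(0,\infty)$. Moreover $d(t)/t^q\to\kappa_\varepsilon\in(0,1]$ as $t\downarrow0$.*

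*Proof.* For finiteness, take $Q=\delta_0$ and $P=(1-r)\delta_0+r\delta_{t/r}$ with $r$ near one. Contracting both laws gives monotonicity. Mixing pairs with means $0$ and $1$ shows, by joint convexity of KL, that $w\mapsto d(w^{-1/p})$ is convex. This gives continuity.

Put $f(r)=r-1-\log r$. Letting $r\to\infty$ gives $\Phi(\lambda)\ge\lambda^{1-q}\ge1$. Also $\Phi(0)=\Phi(1)=\infty$, while $\Phi(1/2)<\infty$ because $q\ge2$.

*Lower bound.* Take $\mu_Q=0$, write $P',Q'$ for densities, and let $G=\lambda P'+(1-\lambda)Q'$ with $0<\lambda<1$. Hölder's inequality gives

$$t\le\Big(\int|y|^pG\Big)^{1/p}\Big(\int|P'-Q'|^qG^{1-q}\Big)^{1/q}\le(1+t)\big(\Phi(\lambda)\mathrm{KL}(Q\|P)\big)^{1/q}.$$

Here we used $\mathrm{KL}(Q\|P)=\int Q'f(P'/Q')$, with integrand $P'$ where $Q'=0$. Hence $d(t)\ge\kappa_\varepsilon(t/(1+t))^q$.

*Upper bound.* Consider the convex hull of the vectors $(y(r-1),r|y|^p,|y|^p)/f(r)$, for $y\in\mathbb R$ and $0<r\ne1$. Let $x^\star$ be the supremum of the first coordinate when the other two are at most one. The origin is strictly feasible. So if $x^\star<\infty$, there are Lagrange multipliers $\beta\lambda,\beta(1-\lambda)\ge0$ with

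$$x^\star\ge\beta+\frac{y(r-1)-\beta(1-\lambda+\lambda r)|y|^p}{f(r)}\qquad\text{for all }y,r.$$

Necessarily $\beta>0$. Maximizing over $y,r$ and using the weighted AM–GM inequality gives

$$x^\star\ge\beta+\Phi(\lambda)(p\beta)^{1-q}/q\ge\Phi(\lambda)^{1/q}\ge\kappa_\varepsilon^{-1/q}.$$

A feasible point with first coordinate $x>0$ gives finitely many $(w_i,r_i,y_i)$, with $w_i\ge0$, such that

$$\sum w_if(r_i)=1,\quad\sum w_iy_i(r_i-1)=x,\quad\sum w_i|y_i|^p\le1,\quad\sum w_ir_i|y_i|^p\le1.$$

For small $\zeta$, let $Q$ and $P$ put masses $\zeta w_i$ and $\zeta w_ir_i$ at $\zeta^{-1/p}y_i$, and their remaining mass at zero. Their means differ by $x\zeta^{1/q}$, their centered norms are at most $1+O(\zeta^{1/q})$, and $\mathrm{KL}(Q\|P)\le\zeta+O(\zeta^2)$. After rescaling, $\limsup d(t)/t^q\le x^{-q}$. Let $x\to x^\star$. □

Thus $d(t)/t^q$ extends to a positive continuous function on $[0,1]$. For $t\le1$ and $\Delta<1$, it follows that

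$$c_\varepsilon t^q\le d(t)\le C_\varepsilon t^q,\qquad c_\varepsilon\frac{\Delta^{q-1}}{\sigma^q}\le\Lambda(\Delta)\le\frac{C_\varepsilon\Delta^{q-1}}{\sigma^q(1-\Delta)}.\tag{A.1}$$

The last inequality uses $g=\Delta(1-\Delta)$.

If $\Delta'=(1+\zeta)\Delta\le1-\eta$ with $0<\zeta<\eta$, replacing $g$ by $g(1-\Delta')/(1-\Delta)$ gives

$$1\le\frac{\Lambda(\Delta')}{\Lambda(\Delta)}\le\frac1{1-\zeta/\eta}\sup_{0<t\le1}\frac{d((1+\zeta)t)}{d(t)}\xrightarrow[\zeta\downarrow0]{}1.\tag{A.2}$$

Dividing both variables in the definition of $\Lambda_P^\eta$ by $1+\eta$ gives, for $P\in\mathcal H_1$,

$$\Lambda_P^\eta(\Delta)\ge\frac1{1+\eta}\Lambda\Big(\frac{1-\eta}{1+\eta}\Delta\Big).\tag{A.3}$$

**Lemma 2** (Continuity for a fixed law). *For $P\in\mathcal H_1$, the function $\Lambda_P$ is right-continuous, and $\Lambda_P^\eta(\Delta)\uparrow\Lambda_P(\Delta)$ as $\eta\downarrow0$.*

*Proof.* The function $\Lambda_P$ is nondecreasing, and any $Q$ admissible at $\Delta$ stays admissible slightly beyond $\Delta$. This gives right-continuity.

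Clearly $\Lambda_P^\eta(\Delta)$ increases to some $L\le\Lambda_P(\Delta)$. Suppose $L<\infty$. Near-minimizers have bounded $p$th moments, so a subsequence converges weakly, together with its means, to some $Q\in\mathcal H_1$ with $\mu_Q\le\mu_P-\Delta$. Lower semicontinuity gives $\mathrm{KL}(Q\|P)\le L(\mu_P-\Delta-\mu_Q)$. The left side is positive since $Q\ne P$. So $Q$ is admissible and $\Lambda_P(\Delta)\le L$. □

*Proof of Proposition 1.* Part (i) follows from $\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|P_\lambda)+\lambda(\mu_P-\Delta-\mu_Q)$. The law $Q=P_\lambda$ is admissible because it differs from $P$.

For (ii), (A.1) shows that near-minimizers have $g\asymp\Delta$. Apply Lemma 1 and minimize $(\Delta+g)^q/g$ at $g=\varepsilon\Delta$.

For (iii), the mixture $G$ above has variance at most $1+\lambda(1-\lambda)t^2$. Cauchy–Schwarz gives

$$\mathrm{KL}(Q\|P)=\int_0^1\lambda\int\frac{(P'-Q')^2}G\,d\lambda\ge\int_0^1\frac{\lambda t^2\,d\lambda}{1+\lambda(1-\lambda)t^2}=2s\operatorname{artanh}s.$$

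The two laws on $\pm\sqrt{1+t^2/4}$ with weights $(1\pm s)/2$ and $(1\mp s)/2$ give equality. □

## B Proof of the Upper Bound

Take $\theta\le\eta^2/66$ and sufficiently small in terms of $\varepsilon$. Constants $c,C$ may depend on $(\varepsilon,\eta,\theta)$, but not on $L_1,L_2,M$. Each arm has its own infinite i.i.d. reward sequence, so $I_i(n)$ is defined for all $n$.

### B.1 The moment check

**Lemma 3** (Time-uniform Csiszár bound). *Let $\mathcal C$ be defined by finitely many inequalities $\mathbb E_Qf\ge0$ with bounded $f$. For empirical laws $\widehat P_n$ of samples from $P$ and an integer $n_0\ge1$,*

$$\mathbb P(\exists n\ge n_0:\widehat P_n\in\mathcal C)\le\exp\{-n_0\inf_{Q\in\mathcal C}\mathrm{KL}(Q\|P)\}.$$

*Proof.* Let $A$ be the event restricted to $n\le n_1$, and assume $\mathbb P(A)>0$. Let $N$ be the largest qualifying $n$. The event $\{N=n\}$ is symmetric in the first $n$ samples. Given $A$, each of the first $n_0$ samples therefore has law $Q=\mathbb E[\widehat P_N\mid A]\in\mathcal C$.

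The conditioned joint law has divergence $-\log\mathbb P(A)$ from the product law. This is at least the sum of the marginal divergences, hence at least $n_0\mathrm{KL}(Q\|P)$. Let $n_1\to\infty$. □

**Lemma 4** (Passing laws are nearly admissible). *Let $P\in\mathcal H_1$, $(m,a)\in\Gamma$ and $\mu_P-m\ge a/2$. For every $Q\in\mathcal C_{m,a}$ there is a law $\widetilde Q$ with $|\mu_{\widetilde Q}-m|\le7\theta a$, $\|\widetilde Q\|\le(1+11\theta)\sigma$, and*

$$\mathrm{KL}(Q\|P)\ge(1-2\theta)\mathrm{KL}(\widetilde Q\|P)\ge c_\varepsilon\big((\mu_P-m)/\sigma\big)^q.$$

*Proof.* Put $\omega=v/H_a^p=\theta a/H_a=(\theta a/\sigma)^q$. Let $\widetilde Q$ be $Q$ conditioned on $A=\{|y-m|\le H_a\}$. Markov's inequality gives $\alpha:=Q(A^c)\le2\omega\le\theta$ and $P(A^c)\le4\omega$. Therefore

$$|\mu_{\widetilde Q}-m|\le\frac{4\theta a+\alpha H_a}{1-\alpha}\le7\theta a.$$

Conditioning removes only maximal values of $|\psi_{m,a}|$, so $\mathbb E_{\widetilde Q}|Y-m|^p\le(1+4\theta)v$. Minkowski's inequality gives the norm bound.

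By the log-sum inequality on $A^c$,

$$\begin{aligned}\mathrm{KL}(Q\|P)&\ge(1-\alpha)\big[\mathrm{KL}(\widetilde Q\|P)+\log(1-\alpha)\big]+\alpha\log\frac\alpha{P(A^c)}\\&\ge(1-\theta)\mathrm{KL}(\widetilde Q\|P)-4\omega.\end{aligned}$$

The means of $P$ and $\widetilde Q$ differ by at least $(\mu_P-m)/2$, and both norms are at most $2\sigma$. So (A.1) gives $\mathrm{KL}(\widetilde Q\|P)\ge c_\varepsilon((\mu_P-m)/\sigma)^q$. For small $\theta$ this exceeds $4\omega/\theta$, which completes the proof. □

### B.2 Deviations of the index

Put $u(x)=bx^{q-1}/\sigma^q$ and define $w_0$ by $u(w_0)=1$. For an arm of mean $\mu$, let $\tau(x)$ be the least $n$ such that $I(n')\le\mu+x$ for all $n'\ge n$.

**Lemma 5** (Index bounds). *Consider an arm with law $P\in\mathcal H_1$ and mean $\mu$.*

*(a) If $x\ge w_0$, then $\mathbb P(I(n)<\mu-x)\le Ce^{-cn(x/\sigma)^q}$.*

*(b) If $x=(1-\eta)\Delta\ge w_0$, then*

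$$\mathbb P(\inf_nI(n)<\mu-x)\le Ce^{-cu(x)}e^{-(1-10\theta)b\Lambda_P^\eta(\Delta)}.$$

*(c) If $w_0\le x\le1$, then $\mathbb P(\exists n<b/(2x):I(n)\le\mu+x)\le Ce^{-cu(x)}$.*

*(d) If $0<x\le1$, then $Z(x)=(x\tau(x)-(1+\theta)b-1)_+$ satisfies $\mathbb Ee^{cu(x)Z(x)/b}\le2$.*

*Proof.* Write $J=\inf_{Q\in\mathcal C_{m,a}}\mathrm{KL}(Q\|P)$. By Lemma 3, check $(m,a)$ passes at size $n$ with probability at most $e^{-nJ}$. It passes at some size $n\ge b/a$ with probability at most $e^{-bJ/a}$.

In (a) and (b), the responsible pair has $g:=\mu-x-m>a$, so Lemma 4 gives $J\ge c((x+g)/\sigma)^q$. In the union bounds, $a$ runs through a geometric sequence. For each $a$, the ratio $g/a$ runs through an arithmetic sequence of spacing $\theta$.

(a) Since $na/b\ge1$ and $g/a\ge1$,

$$n\Big(\frac{x+g}\sigma\Big)^q\ge n\Big(\frac x\sigma\Big)^q+\frac{u(x)}2\Big(\frac{na}b+\frac ga\Big).$$

Sum over the pairs, using $u(x)\ge1$.

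(b) From $(x+g)^q\ge x^{q-2}(x+g)^2$ we get

$$bJ/a\ge cu(x)(x/a+a/x+g/a).$$

Hence $\sum e^{-\theta bJ/a}\le Ce^{-cu(x)}$. The law $\widetilde Q$ of Lemma 4 is admissible for $\Lambda_P^\eta(\Delta)$, with denominator at least $(1-7\theta)a$. So $J/a\ge(1-9\theta)\Lambda_P^\eta(\Delta)$. Use this in the remaining factor $e^{-(1-\theta)bJ/a}$.

(c) The responsible pair has $a>2x$ and $\mu-m\ge a/2$. Thus $bJ/a\ge cu(a)((\mu-m)/a)^q$. Sum over $m$ and then over $a$.

(d) Choose a grid pair with $a\in(x/(1+\theta),x]$ and $m\in(\mu-\theta a,\mu]$, and write $\psi=\psi_{m,a}$. Then $\mathbb E_P|\psi|^p\le(1+3\theta)v$ and $|\mathbb E_P\psi|\le\theta a+2v/H_a^\varepsilon=3\theta a$.

Failing the check requires a deviation of $\theta a$ in the average of $\psi$, or of $\theta v$ in the average of $|\psi|^p$. These variables have variances at most $2\theta aH_a$ and $2vH_a^p$, and ranges $2H_a$ and $H_a^p$. Bernstein's moment-generating-function bound and the variational formula for KL show that each of the three failure half-spaces has divergence at least $c(x/\sigma)^q$ from $P$. Lemma 3 now gives

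$$\mathbb P(\tau(x)>n)\le3e^{-cn(x/\sigma)^q}\qquad\text{for integers }n\ge(1+\theta)b/x.$$

Thus $\mathbb P(Z(x)>y)\le3e^{-cu(x)y/b}$. Integrate, with a smaller $c$. □

### B.3 Rounds that play the largest index

Fix an optimal arm $i^\star$ and set

$$W=\sup_n(\mu^\star-I_{i^\star}(n))_+,\qquad V(w)=\sum_{i:\Delta_i>w}\Delta_i\tau_i(\theta\Delta_i).$$

Lemma 5(d), independence across arms and a Chernoff bound give

$$\mathbb P(V(w)>CKb+y)\le e^{-cu(w)y/b}\qquad(w\ge w_0,\ y\ge0).\tag{B.1}$$

Arm $i$ is pulled at most $\tau_i(\theta\Delta_i)$ times with index above $\mu_i+\theta\Delta_i$. If it has the largest index at any other pull, then $(1-\theta)\Delta_i\le W$. The total regret of all largest-index rounds is therefore at most

$$X=Tw_0+2TW+V(w_0),\qquad(\mathbb EX^2)^{1/2}\le C(Tw_0+Kb).\tag{B.2}$$

The moment bound follows from Lemma 5(b) and (B.1).

*Verification of (1).* For $T\ge k$, always play the largest index with $b=\sigma(T/k)^{1/p}$. Then $Tw_0=kb$, and (B.2) gives the upper bound. For $T<k$ it is trivial.

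For the lower bound, (A.1) gives $Q,P\in\mathcal H_1$ with means $0$ and $x=c_\varepsilon\min\{1,\sigma(k/T)^{1/q}\}$, and with $\mathrm{KL}(Q\|P)\le k/(8T)$. When all arms have law $Q$, some arm has at most $T/k$ expected pulls. Change it to $P$. By Pinsker's inequality it now has at most $3T/4$ expected pulls, so the expected regret is at least $xT/4$.

For monotonicity, simulate an extra arm of law $\delta_0$, and pull any real arm when it is requested. □

For large $M$, (1), (2) and the identity $(R^\star)^q=\sigma^qKT^{q-1}$ imply

$$B\ge cR^\star,\qquad\eta B\le Kb^\star\le2B,\qquad(T/B)^{q-1}\le\frac{CB}{K\sigma^q}.\tag{B.3}$$

With the value of $b$ in Algorithm 1, it follows that $Tw_0\le CB$ and $(\mathbb EX^2)^{1/2}\le CB$. Taking $L_1$ and then $M$ large ensures

$$\theta^2h\ge w_0,\qquad u(h)\ge h/w_0\ge cL_1,\qquad h\le1,\qquad b\ge1/\theta,\qquad T_1\le T.$$

### B.4 Tail bound

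Choose $i^\star$ to have law $P$, and set $s_t=0$ outside Stage 2. Since $\ell\ge\mu^\star-W$, the arm pulled in round $t$ has index at least $\mu^\star-W-s_t$. Also $\sum_ts_t\le L_2B+3$.

Suppose $W\le(1-\eta)\Delta$. Arms with gap at most $(1-\eta/2)z/T$ contribute at most $(1-\eta/2)z$. For either choice of $\Delta$ in Theorem 1, every other arm has $\Delta_i\ge(1-\eta/2)\Delta$, so $W\le(1-\eta/2)\Delta_i$. Pulling such an arm with index at most $\mu_i+\theta\Delta_i$ forces $s_t\ge\eta\Delta_i/4$. Therefore

$$\mathsf{Reg}_T\le(1-\eta/2)z+\frac4\eta(L_2B+3)+V\Big(\frac z{2T}\Big).$$

For large $M$, regret above $z$ thus requires $W>(1-\eta)\Delta$ or $V(z/2T)>\eta z/4$. Lemma 5(b) bounds the first event, and its factor $Ce^{-cu(x)}$ is at most one for large $M$. Inequality (B.1) bounds the second. Since $(1-10\theta)b\ge(1-\eta)b^\star$, the tail bound of Theorem 1 follows.

### B.5 Expected regret

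Write $\mathsf{Reg}^{(j)}$ for the regret in Stage $j$.

**The exceptional event.** Let

$$F=\{\ell>\mu^\star+h\}\cup\{i^\star\notin S\}\cup\{W>\theta^2h\}.$$

If $\ell>\mu^\star+h$, then $N_i(T_1)\le\tau_i(h)$ for every $i$, so $4Kb\le3Kb+\sum_iZ_i(h)$. Given $U$, this has probability at most $\min\{1,2e^{-cu(h)}\}^K$. If $\ell\le\mu^\star+h$ but $i^\star\notin S$, the event in Lemma 5(c) occurs. Together with Lemma 5(b), these give

$$\mathbb P(F\mid U)\le Ce^{-cu(h)}.$$

We have $T/T_1\le CTh/B\le Cu(h)$, and $X$ is independent of $U$. For large $L_1$, Cauchy–Schwarz therefore gives

$$\mathbb E[(1+2T/T_1)X\mathbf 1_F]\le CB\,\mathbb E[u(h)e^{-cu(h)}]\le\theta B.\tag{B.4}$$

**Stage 1.** Work on $F^c$. Arms with $\Delta_i\le\theta h$ cost at most $\theta hT_1\le5\theta Kb$ in total. Any other arm is pulled only when its index is at least $\mu^\star-\theta^2h>\mu_i+(1-\theta)\Delta_i$. For these arms, writing $Z_i=Z_i((1-\theta)\Delta_i)$, we get

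$$\Delta_iN_i(T_1)\le(1+4\theta)b+2Z_i,\qquad\mathbb E[Z_i\mid U]\le Cb/u(h)\le\theta b.$$

If $i\in S$ and $\Delta_i>4h$, then $\Delta_iN_i(T_1)>2b$, which forces $b\le3Z_i$. Let $K_h$ count the arms with gap in $(\theta h,4h]$. Summing gives

$$\mathsf{Reg}^{(1)}\le b(K-|S|)+bK_h+9\theta Kb+5\sum_{i:\Delta_i>\theta h}Z_i.$$

The intervals $(\theta h,4h]$ are disjoint for different values of $U$, so $\mathbb EK_h\le\theta K$. Hence

$$\mathbb E[\mathsf{Reg}^{(1)}\mathbf 1_{F^c}]\le b\,\mathbb E(K-|S|)+30\theta B.\tag{B.5}$$

**Stage 2.** Arms outside $S$ receive at most $T_1/8$ pulls in Stage 1. So $S$ is nonempty and $\min_{i\in S}\Delta_i\le2X\mathbf 1_F/T_1$. Conditional on Stage 1, the delegated policy sees fresh rewards, and stopping it early cannot increase its regret. Thus

$$\mathbb E\,\mathsf{Reg}^{(2)}\le\mathbb E\mathcal R_{|S|}+1+\mathbb E[2(T/T_1)X\mathbf 1_F]\le2B.\tag{B.6}$$

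**Stage 3.** On $F^c$,

$$\sum_ts_t\le T(h+w_0)+\mathsf{Reg}^{(2)}+\sum_i\sum_{n\ge1}(\mu_i-w_0-I_i(n))_+.$$

By Lemma 5(a), each inner sum has expectation at most $C\int_{w_0}^\infty(\sigma/x)^q\,dx\le Cb$. So the right side has expectation at most $CL_1B$. By Markov's inequality, Stage 3 starts on $F^c$ with probability at most $CL_1/L_2$. Cauchy–Schwarz and (B.2) give $\mathbb E[\mathsf{Reg}^{(3)}\mathbf 1_{F^c}]\le\theta B$ for large $L_2$.

**Total.** Stages 1 and 3 together cost at most $X$ on $F$. Combining (B.4)–(B.6) with the last bound and $1\le\theta B$ gives

$$\mathbb E\,\mathsf{Reg}_T\le\max_{1\le k\le K}\{\mathcal R_k+(K-k)b\}+33\theta B.$$

By the definition of $b$, each term in the maximum is at most $B-\frac\eta2(B-\mathcal R_k)\le B-\eta^2B/2$. Since $\theta\le\eta^2/66$, the policy has budget $B$. This proves Theorem 1. □

## C Proof of the Converse

Let $\pi$ have budget $B$, and choose $\theta$ small in terms of $\eta$. Put $m=\mu_P-\Delta$. Choose $Q\in\mathcal H_1$ with $g=m-\mu_Q>0$ and

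$$\mathrm{KL}(Q\|P)\le(1+\theta)g\Lambda_P(\Delta).$$

By (A.1), $\mathrm{KL}(Q\|P)\ge c(\Delta/\sigma)^q$ and $\Lambda_P(\Delta)\ge c\Delta^{q-1}/\sigma^q$. The hypothesis on $\Lambda_P$ and (B.3) then give

$$\delta:=\theta\min\{g,\Delta\}\ge cMB/T,\qquad b^\star\Lambda_P(\Delta)\ge cM.\tag{C.1}$$

Let $k$ attain the minimum defining $b^\star$. For $\nu\in\mathcal H_k$, run $\pi$ on $\nu^+=(\nu,Q,\dots,Q)$ and put

$$r(\nu)=\sum_{i\le k}\Delta_i(\nu)\,\mathbb E_{\nu^+}N_i(T),\qquad n(\nu)=\sum_{j>k}\mathbb E_{\nu^+}N_j(T).$$

Always $r(\nu)\le B$. Call $\nu$ *anchored* if its best mean is within $\delta$ of $m$. For anchored $\nu$,

$$r(\nu)+(1-\theta)g\,n(\nu)\le B,\qquad\text{so }n(\nu)\le CT/M.\tag{C.2}$$

### C.1 Anchored instances are as hard as general ones

**Lemma 6.** *The supremum $\bar r$ of $r(\nu)$ over anchored $\nu$ is at least $\mathcal R_k-5\theta B$.*

*Proof.* The case $k=1$ is trivial. Otherwise we build a policy for an arbitrary instance in $\mathcal H_k$. Each step uses fresh rewards. Stopping the construction after $T$ rounds can only lower its regret.

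*Screening.* Pull each arm $\lfloor\theta B/K\rfloor$ times, at cost at most $\theta B$. Average the rewards after clipping them at $\pm(48v/\eta)^{1/\varepsilon}$. The raw $p$th moments are at most $4v$, so the bias is at most $\eta/12$.

Put $y=B/(K\sigma^q)\ge M\log K$. By Bernstein's inequality, all estimates are accurate to $\eta/6$ except with probability $2Ke^{-cy}$. Since $T\le CyB$ by (B.3), failure contributes at most $\theta B$ for large $M$. From now on, condition on a successful screening outcome.

Let $\widehat\mu$ be the largest estimate. Replace each arm whose estimate is below $\widehat\mu-\eta/3$ by a copy of the empirical leader. An optimal arm remains, and all gaps are now at most $2\eta/3$.

*Two pilots.* By (1) and (B.3), there is a constant $\xi>0$ and a policy with expected regret at most $\theta B$ over $T_0=\lceil\xi T\rceil$ rounds. Run it twice on the original arms.

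Let $\widetilde\mu$ be the average reward of the first run, projected onto $[\widehat\mu-\eta/6,\widehat\mu+\eta/6]$. This interval contains $\mu^\star$. Let $j_0$ be the arm played in a uniformly chosen round of the second run. For martingale differences $\chi_t$, the inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum_t\chi_t|^p\le2\sum_t\mathbb E|\chi_t|^p$. Hence

$$\mathbb E|\widetilde\mu-\mu^\star|\le\frac{\theta B+2\sigma T_0^{1/p}}{T_0}\le\frac{CB}T,\qquad\mathbb E\Delta_{j_0}\le\frac{CB}T.$$

*Simulation.* Run $\pi$. When it requests $i\le k$, pull that arm or its replacement, and report the reward plus $m-\widetilde\mu$. When it requests $j>k$, pull $j_0$ and report an independent draw from $Q$.

The first $k$ simulated arms form an instance $\nu'$ with means in $[m-\eta,m+\eta/3]\subseteq[0,1]$, so $\nu'\in\mathcal H_k$. By Markov's inequality and (C.1), it is anchored except with probability $C/M$. It is also independent of $j_0$. By (C.2), the expected regret of the simulation is

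$$\mathbb Er(\nu')+\mathbb En(\nu')\,\mathbb E\Delta_{j_0}\le\bar r+CB/M.$$

Altogether $\mathcal R_k\le\bar r+4\theta B+CB/M$, which proves the lemma. □

### C.2 Change of measure

Choose an anchored $\nu$ with $r(\nu)\ge\mathcal R_k-6\theta B$. By (C.2) and $B-\mathcal R_k\ge\eta B$, some $j>k$ has

$$\mathbb E_{\nu^+}N_j(T)\le\frac{(1+6\theta/\eta)\,b^\star}{(1-\theta)g}.$$

Replace arm $j$ by $P$, obtaining $\nu^j\in\mathcal H_K[P]$. Every other arm has gap at least $(1-\theta)\Delta$ in $\nu^j$. So on $G=\{N_j(T)\le\theta T\}$, the regret under $\nu^j$ exceeds $(1-\eta)T\Delta$.

By (C.2), $\mathbb P_{\nu^+}(G)\ge1-\theta$ for large $M$. The KL chain rule and data processing give

$$(1-\theta)\log\frac1{\mathbb P_{\nu^j}(G)}-\log2\le\mathbb E_{\nu^+}N_j(T)\,\mathrm{KL}(Q\|P)\le\frac{(1+\theta)(1+6\theta/\eta)}{1-\theta}\,b^\star\Lambda_P(\Delta).$$

Take $\theta$ small, and absorb $\log2$ using (C.1). This proves the bound.

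If $K=2$, then $k=1$. The single arm $\nu$ may then be any law in $\mathcal H_1$ with mean $m$, placed in either position. This proves the last statement of Theorem 2. □

## D Proofs of the Consequences

*Proof of Corollary 1.* Apply the theorems with a parameter $\eta'$ much smaller than $\eta$.

By (A.2) and (A.3), the first exponent in Theorem 1 is at least $(1-\eta/2)b^\star\Lambda(z/T)$. By (A.1), the second is at least $c(z/B)b^\star\Lambda(z/T)$. By (B.3), $b^\star\Lambda(z/T)\ge cM$. For large $M$, the sum of the two terms satisfies the claimed bound.

For the converse, put $\Delta=z/((1-\eta')T)\le1-\eta/2$. Choose $g\in(0,1-\Delta]$ and laws of norm at most $\sigma$ with $\mu_P-\mu_Q=\Delta+g$ and $\mathrm{KL}(Q\|P)\le(1+\eta')g\Lambda(\Delta)$. By (A.1), $g\le C\Delta\le C(1-g)$, with $C$ independent of $\eta'$.

Translate both laws so that $\mu_P-\Delta=(1-\Delta+g)/2$. They then lie in $\mathcal H_1$, and this level lies in $[\eta',1-\eta']$ for small $\eta'$. Also $\Lambda_P(\Delta)\le(1+\eta')\Lambda(\Delta)$, so (A.1) verifies the remaining hypothesis of Theorem 2 when $z/B$ is large. Apply that theorem and (A.2). □

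*Proof of Corollary 2.* The assumptions and (1) give $B/(K\log K)\to\infty$ and $b^\star\to\infty$. Use Theorem 1 with $\eta_T\downarrow0$ so slowly that (2) holds, $M(\eta_T)B=o(T)$ and $c(\eta_T)T/B\to\infty$. The second exponent divided by $b^\star$ then diverges. Lemma 2 gives attainability in both parts, since $b^\star=B$ when $K=2$.

The converse is trivial when the rate is infinite. Otherwise, for (i), apply Theorem 2 with a small fixed $\eta$ and $\Delta=\gamma/(1-\eta)$. Its hypotheses hold for large $T$. Then let $\eta\downarrow0$ and use right-continuity. For (ii), use its two-arm statement with the actual gap. □

*Proof of Proposition 2.* Put $x=(k-1)/(K-1)$. The ratio is the minimum over $k$ of $(1-\mathcal R_k/B)/(1-x)$, and $k=1$ gives the value one. By (1),

$$c_1x^{1/q}/\rho\le\mathcal R_k/B\le C_1x^{1/q}/\rho,\qquad\rho\ge c_1.$$

Young's inequality gives $\mathcal R_k/B\le x/2+e$ with $e=C_\varepsilon\rho^{-p}$. If $e\le1/2$, the ratio is at least $1-e$. Otherwise it is at least $0>1-2e$.

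Finally, put $x_0=(c_1/2\rho)^p<1$. If $(K-1)x_0\ge1$, some $k<K$ has $x\in[x_0/2,x_0]$. For this $k$ we have $\mathcal R_k/B\ge2x$, so the ratio is at most $1-x\le1-x_0/2$. □
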